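# Task-Length Thresholds for Model-based Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long each task must last for a lifelong agent to learn Bayesian exploration from polynomially many tasks. Tasks are finite episodic MDPs with $S$ states and horizon $H$, drawn i.i.d. from an unknown distribution. We assume that every candidate distribution is supported on at most $e^D$ tasks, and that the agent's hyperprior gives mass $e^{-W}$ to the true one. The goal is to match, up to $\epsilon$, the return that the best agent knowing the distribution can earn in its $n$-th episode.

We first show that a hierarchical Bayesian agent achieves this with tasks of $Sn\cdot\mathrm{poly}(D,H,1/\epsilon)$ episodes. If tasks differ only in a $b$-valued reward or observation, then $bn^2\cdot\mathrm{poly}(D,H,1/\epsilon)$ episodes suffice for any number of states. The number of tasks is $W$ times a polynomial that does not involve $D$, and no separation or reachability condition is needed. We next show that both lengths are optimal in the worst case, up to factors polynomial in $D$, once $S$, $n$ and $D$ exceed polylogarithmic sizes. With shorter tasks, every agent needs superpolynomially many of them. The results are statistical and do not bound the cost of posterior inference.

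## 1 Introduction

Reinforcement learning (RL) from scratch is expensive because the agent has to try every part of its environment. An agent that knows how its tasks are distributed can often do far better, since a few well-chosen experiments may tell it which task it faces. *Lifelong RL* aims to acquire this ability from a stream of related tasks. The case that matters most is the one in which each task is too short to be solved on its own.

Fu, Yu, Littman and Konidaris [1] approach this problem through hidden-parameter MDPs (HiP-MDPs) [2]. Their agent keeps a world-model posterior across tasks and uses it as the prior within each new task. They bound the cost of one task in terms of the quality of that prior, and they expect the world model to approach the true task distribution $P_\Omega$ over time. This leaves a circularity unresolved. Good exploration needs a good world model, and the world model is trained only on what short explorations reveal. The basic question is whether any agent can get out of this circle in a reasonable number of tasks.

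We show that the answer depends on the length of a task. Suppose that an *oracle* who knows $P_\Omega$ can reach some return within $n$ episodes. We ask for the same return, on average over a lifetime of polynomially many tasks. The hidden parameter may take $e^D$ values, so the agent cannot expect to see the same task twice.

| Tasks differ in | Sufficient task length (Theorem 4.6) | Insufficient in the worst case (Theorem 5.4) |
|---|---|---|
| transitions and rewards | $Sn\cdot\mathrm{poly}(D,H,1/\epsilon)$ | $Sn/\mathrm{poly}(D)$ |
| $b$-valued feedback only | $bn^2\cdot\mathrm{poly}(D,H,1/\epsilon)$ | $bn^2/\mathrm{poly}(D)$ |
| feedback only, with all probabilities at least $p_0$ | $(n/p_0)\cdot\mathrm{poly}(D,H,1/\epsilon)$ | |

The upper bounds assume that the hyperprior gives $P_\Omega$ positive mass $e^{-W}$, and their number of tasks is linear in $W$. The lower bounds use polynomially many actions and polynomial $W$. They need $S$, $n$ and $D$ to exceed polylogarithmic sizes.

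Specifically, we establish three things.

1. One algorithm gives all three upper bounds. It explores where sampled models disagree, and it occasionally spends a task repeating a single experiment. The task lengths it needs never depend on the number of actions.
2. When transitions vary between tasks, the dependence on the number of states cannot be removed. This holds even if the oracle needs only polylogarithmically many episodes and the learner has unlimited computation.
3. When only the feedback varies, the dependence on the number of states disappears, but the oracle's exploration time is squared in the worst case.

The two thresholds have a common cause. A short task may visit each state only a few times. The agent can then learn the low-order moments of how tasks differ at that state, and these moments do not determine how informative the state is.

## 2 Background

**Tasks.** All tasks have the same $S$ states, $A$ actions, horizon $H$ and initial state. A *cell* is a triple $x=(j,s,a)$ of step, state and action, and there are $X=HSA$ cells. At cell $x$, task $\omega$ produces a feedback symbol $o$ and a next state $s'$ from a law $p_\omega(x)$. There are $b$ feedback symbols. The reward is a known function $r_j(o)\ge0$ with $\sum_j\max_o r_j(o)\le1$.

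A *policy* is deterministic and Markov. We write $\mathbb P^\pi_\omega$ for the law of one episode under policy $\pi$, and $V^\pi_\omega$ for its expected return. A *strategy* is any randomized, history-dependent rule for acting over several episodes of one task.

**Worlds.** A *world* is a distribution $P$ over tasks with at most $e^D$ atoms, where $D\ge1$. The agent has a hyperprior $Q$ on a countable set of worlds. The true world $P_\Omega$ is fixed, and
$$W=\ln\frac1{Q(P_\Omega)}<\infty .$$
Thus $D$ and $W$ measure prior mass at the two levels of the hierarchy. Section 4.2 treats continuous hidden parameters.

A world $P$ has *shared dynamics* if all its tasks have the form
$$p_\omega(o,s'\mid x)=f_\omega(o\mid x)\,K_P(s'\mid x).$$
The kernel $K_P$ may depend on the world, so the agent need not know it. Families of tasks with a hidden goal are the standard example.

**Objective.** The agent faces $N$ tasks drawn i.i.d. from $P_\Omega$, one at a time, for $T$ episodes each. Its *lifetime return* is the expected average return of these $NT$ episodes. The benchmark is
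$$J_n(P)=\sup_{\text{strategies}}\ \mathbb E_{\omega\sim P}\big[\text{return of episode } n\big].$$
The oracle may spend its first $n-1$ episodes purely on exploration. Since $J_n$ is nondecreasing in $n$, it is at least the average return of the Bayes-optimal $n$-episode strategy. We compare against $J_n$ for $n$ smaller than $T$, and ask how much smaller it has to be.

We write $\mathrm{TV}$ for total variation distance and $\mathsf h(\alpha,\beta)=1-\sum\sqrt{\alpha\beta}$ for squared Hellinger distance. Appendix A collects three facts about them, labeled (H1)–(H3). All constants in $O(\cdot)$ are absolute.

## 3 Related work

The first group of related results concerns hierarchical Bayesian agents. Wilson et al. [3] learn a prior over MDPs across tasks. Fu et al. [1] combine a learned prior with BOSS [4] and state a per-task bound proportional to $S^2A^2$ times a prior-mass radius. They do not bound the number of tasks needed to make that radius small. Hong et al. [8] analyze hierarchical Thompson sampling in Gaussian bandits. Goo and Hong [9] prove minimax Bayesian regret for posterior sampling under an arbitrary known prior. These results do not compare a learner with the best explorer for the true task distribution.

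A second group assumes that training tasks can be learned individually. Brunskill and Li [5] use separation and diameter conditions, and Ye et al. [6] solve each training task. Both have bounds polynomial in the number of task types, which is $e^D$ here. Rimon et al. [7] observe whole training tasks, and their bound is exponential in the dimension of the task family.

Short tasks are also studied as latent MDPs. With one episode per task, the worst-case sample complexity is exponential in the number of types [10, 11]. Kwon et al. [12] use moment matching in the case of shared dynamics. Chen et al. [13] prove the closest earlier threshold, on the horizon of latent MDPs whose types are separated. To our knowledge, no earlier result identifies the task length needed for stochastic tasks without separation, when the number of tasks cannot grow polynomially with the number of types.

Our proofs use several known ideas.

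- Lemma 4.1 is Zhang's argument for tempered posteriors [14].
- Planning for model disagreement appears in [15], and planning in the mean MDP with an information bonus appears in [16].
- Conditioning on a random number of observations follows [19], and comparison with one reference model follows [17].
- Checking a model with the policies that reach each of its states resembles [18].
- Appendix D uses a robust Hellinger test in the style of [20, 21]. Appendix E measures epistemic variance from pairs of observations, as in [22].
- The lower bound uses the duality between moment matching and polynomial approximation, as in [23], together with limited independence [24, 25].

## 4 Model-based Lifelong Reinforcement Learning with Probing

The algorithm rests on two observations. If no policy can make the plausible tasks behave differently, then the oracle has nothing left to discover either. However, the world model may be wrong about this, so its claim that nothing is left has to be tested.

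For a transcript $z$ from one task, let $L_\omega(z)$ be the product of the probabilities of its outcomes, and let $L_P(z)=\mathbb E_{\omega\sim P}L_\omega(z)$. Given a prior $\mu$, let $\nu_z$ be the posterior over tasks. Define the *mean model* and the *disagreement* by
$$\bar p_z(x)=\mathbb E_{\omega\sim\nu_z}\,p_\omega(x),\qquad g_z(x)=\mathbb E_{\omega,\omega'\sim\nu_z}\,\mathsf h\big(p_\omega(x),p_{\omega'}(x)\big),$$
where $\omega$ and $\omega'$ are independent. Let $\bar d^\pi_z(x)$ be the probability that $\pi$ visits $x$ in the mean model, and put
$$G_z(\pi)=\sum_x\bar d_z^\pi(x)g_z(x),\qquad G_z=\max_\pi G_z(\pi).$$

**Algorithm 1.** The inputs are $Q$, an integer $m$ with $2\le m\le T/2$, and $\epsilon\in(0,1/2]$. Set $Q_1=Q$. For each task $i=1,\dots,N$:

1. *Initialize.* Take $\mu=\sum_PQ_i(P)\,P$ as the prior.
2. *Explore.* For $t=0,\dots,m-1$, let $z_t$ consist of the first $t$ episodes. Run a policy $\pi_t$ that maximizes $G_{z_t}(\pi)$.
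3. *Select.* Draw $\tau$ uniformly from $\{0,\dots,m-1\}$ and set $z=z_\tau$.
4. *Exploit or probe.* With probability $1-\epsilon$, run an optimal policy $\bar\pi$ of $\bar p_z$ for the rest of the task. Otherwise draw a uniform cell $x$, and run a policy $\pi_x$ that maximizes $\bar d_z^\pi(x)$ for the rest of the task.
5. *Update.* Set $Q_{i+1}(P)\propto Q_i(P)\sqrt{L_P(\text{transcript of task }i)}$.

Each maximization is one run of dynamic programming. On data to which it assigns probability zero, the algorithm may act arbitrarily.

### 4.1 Sample Complexity Analysis

Given the earlier tasks, steps 1–4 define a strategy for task $i$. Let $\mathbb L_P$ be the law of its transcript, including its random choices, when the task is drawn from $P$. The error of the world model on this strategy is
$$\zeta_i=\sum_PQ_i(P)\,\mathrm{TV}(\mathbb L_P,\mathbb L_{P_\Omega}).$$

**Lemma 4.1.** $\ \frac1N\,\mathbb E\sum_{i\le N}\zeta_i\le\sqrt{2W/N}$.

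*Proof.* Let $Z_i=\sum_PQ(P)\prod_{i'\le i}\sqrt{L_P/L_{P_\Omega}}$, where each factor is evaluated on the transcript of task $i'$. Then $Z_0=1$ and $Z_N\ge e^{-W}$. Given the past, $Z_i/Z_{i-1}$ has mean
$$1-\sum_PQ_i(P)\,\mathsf h(\mathbb L_P,\mathbb L_{P_\Omega})\le1-\zeta_i^2/2 .$$
Jensen's inequality gives $-W\le\mathbb E\ln Z_N\le-\frac12\mathbb E\sum_i\zeta_i^2$. Now apply Cauchy–Schwarz. ∎

Fix one task, condition on the earlier ones, and write $\zeta=\zeta_i$. Let $\hat{\mathbb E}$ denote expectation under the agent's belief, in which $P\sim Q_i$, $\omega\sim P$, and the strategy is run in $\omega$. By convexity, $\mathrm{TV}(\mathbb L_\mu,\mathbb L_{P_\Omega})\le\zeta$.

**Lemma 4.2.** $\ \hat{\mathbb E}\,G_z\le544H^2\,(2D/m+4\zeta)$.

The proof is in Appendix B. Intuitively, a task contains only $D$ nats of information, so the agent soon believes that little disagreement remains.

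We need the corresponding statement about the true world. Let $\nu_z^P$ be the posterior under the prior $P$, with $\nu_z^P=P$ if $L_P(z)=0$. Write $\nu^*_z$ for $\nu_z^{P_\Omega}$, and define
$$e_z(x)=\mathbb E_{\omega\sim\nu_z^*}\,\mathsf h\big(p_\omega(x),\bar p_z(x)\big),\qquad \kappa_z=\max_\pi\sum_x\bar d^\pi_z(x)\,e_z(x).$$

**Lemma 4.3.** In the true world, the expected return of $\bar\pi$ is at least $J_n(P_\Omega)-8\sqrt{n\,\hat{\mathbb E}\kappa_z}-\zeta$.

The proof is in Appendix C. It remains to bound $\kappa_z$ in terms of $G_z$, and this is the purpose of probing.

Let $\xi_x$ be the total variation distance between the laws of $m$ episodes of $\pi_x$ in one task drawn from $\nu^P_z$ and in one task drawn from $\nu_z^*$. Put $\bar\xi_x=\hat{\mathbb E}[\xi_x\mid z]$. Each cell is probed with probability $\epsilon/X$. Applying (H2), with $z$ and the choice in step 4 as the conditioning variable, gives
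$$\hat{\mathbb E}\sum_x\bar\xi_x\le2X\zeta/\epsilon.\tag{1}$$

**Lemma 4.4.** For every $z$,
$$\kappa_z\le HS\,(352\,G_z+64D/m)+8\sum_x\bar\xi_x .$$

**Lemma 4.5.** Suppose that every world in the support of $Q$ has shared dynamics. Let $p_0\ge0$ be a lower bound on all feedback probabilities $f_\omega(o\mid x)$ in $P_\Omega$, and let $\Lambda=\min\{bHn/\epsilon^2,\,1/p_0\}$. Then for every $z$ and every $\theta\in(0,1)$,
$$\kappa_z\le8\Lambda G_z+\frac{\epsilon^2}n+2X\theta+\frac{10H\Lambda}{\theta^2}\sum_x\bar\xi_x .$$

The proofs are in Appendices D and E. In both lemmas, the coefficient of $G_z$ sets the length of a task. The coefficient of $\bar\xi_x$ affects only the number of tasks.

**Theorem 4.6.** Let $n\ge1$ and $\epsilon\in(0,1/2]$. In the setting of Section 2, choose $\Lambda$ and $M$ in one of two ways.

- **(a) General tasks.** Take $\Lambda=HS$ and $M=nH^3SA/\epsilon^3$.
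- **(b) Shared dynamics.** Under the hypotheses of Lemma 4.5, take $\Lambda=\min\{bHn/\epsilon^2,1/p_0\}$ and $M=H\Lambda(nX)^3/\epsilon^7$.

Run Algorithm 1 with $m=\lceil H^2D\Lambda n/\epsilon^2\rceil$. If $T\ge m/\epsilon$ and $N\ge WM^2$, then its lifetime return is at least $J_n(P_\Omega)-O(\epsilon)$.

*Proof.* Substitute Lemma 4.2 and (1) into Lemma 4.4 in case (a). In case (b), substitute them into Lemma 4.5 with $\theta=\epsilon^2/(nX)$. Both cases give
$$n\,\hat{\mathbb E}\kappa_z=O(\epsilon^2)\,(1+M\zeta_i).$$
Exploration takes at most an $\epsilon$ fraction of a task, and probing has probability $\epsilon$. By Lemma 4.3, the expected average return in task $i$, given the past, is at least
$$J_n(P_\Omega)-2\epsilon-\zeta_i-O(\epsilon)\sqrt{1+M\zeta_i}.$$
By Lemma 4.1, the expected average of the $\zeta_i$ is at most $\sqrt2/M\le\sqrt2\,\epsilon$. Concavity of the square root completes the proof. ∎

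Thus $T=O(H^3DSn/\epsilon^3)$ suffices in general. Under shared dynamics, $T=O(H^3Dbn^2/\epsilon^5)$ suffices, and so does $T=O(H^2Dn/(p_0\epsilon^3))$ when $p_0>0$.

### 4.2 Continuous Hidden Parameters

Suppose that $\omega$ has an arbitrary law on $[0,1]^d$. Suppose also that each map $\omega\mapsto p_\omega(x)$ is $L$-Lipschitz from the sup norm to total variation, with $L\ge1$. Round $\omega$ to a grid of mesh $\epsilon/(LHTN)$. A step-by-step coupling shows that this changes both the lifetime return and $J_n$ by at most $\epsilon$.

Theorem 4.6 therefore applies to a hyperprior over rounded worlds, with $D=O(d\log(LHTN/\epsilon))$. Here $W$ is the log inverse mass of the rounded true world. The required task length is nearly linear in $d$, and the number of tasks depends on $d$ only through $W$.

## 5 Lower Bounds

In the hard worlds, a task has one rewarding arm among many, and a collection of rooms containing sensors. One sensor in each room is *live* and gives information about the arm. The world determines which sensors are live. Rare malfunctions make a live sensor look exactly like a dead one for up to $k$ readings.

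### 5.1 Construction

Let $C$ be a sufficiently large absolute constant. We consider two cases.

- **(a) General tasks.** Given $S$ and $n$, put $T^*=Sn$. Let $k$ be an integer with $k\ge C\ln(2T^*)$ and $S,n\ge k^{11}$. Set $v=\lfloor S/2\rfloor$, $\ell=4$ and $u=\lfloor n/(20k^3)\rfloor$.
- **(b) Shared dynamics.** Given $b\ge2$ and $n$, put $T^*=bn^2$. Let $k$ be an integer with $k\ge C\ln(2T^*)$ and $n\ge k^{11}$. Set $v=b-1$, $\ell=\lfloor n/(5k^3)\rfloor$ and $u=1$.

In both cases define
$$\eta=\frac{8k^4}{v\ell^2},\qquad T_0=\Big\lfloor\frac1{4\eta}\Big\rfloor,\qquad R=4T_0 .$$
Let $A-1$ be the least power of two that is at least $20T^*/k^{11}$.

Substitution gives $v\ell=\Omega(k^8)$ and $uT_0=\Omega(T^*/k^{10})$. For large $C$ we therefore have $\ell\ge4$, $\max\{R,v,A\}\le T^*$, and
$$4u\ell(k^3+3)<n,\qquad 4\ell(k^3+3)\,\eta\le\frac1{20},\qquad \frac{T^*}{k^{11}}\le\frac{uT_0}6 .\tag{2}$$
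The middle inequality implies $T_0\ge80k^3$. Also $T_0\le2^k$.

A sensor emits one of $v$ signals or stays silent. Its law is a point of $\Sigma=\{q\in[0,1]^v:\sum_yq_y\le1\}$. For $\sigma\in\{\pm1\}^v$, define
$$q^\circ_y=\frac1{\ell v},\qquad q^\sigma_y=\frac{1+\sigma_y}{\ell v}.$$

**Lemma 5.1.** There are distributions $F_0,F_1$ on $\Sigma$, each with at most $(v+1)^k$ atoms, such that for uniform $\sigma$ the mixtures
$$(1-\eta)\,\mathrm{Law}(q^\sigma)+\eta F_1\qquad\text{and}\qquad(1-\eta)\,\delta_{q^\circ}+\eta F_0$$
give the same expectation to every polynomial of degree at most $k$.

**Lemma 5.2.** One can assign to each $w\in\{0,1\}^{k^3}$ an arm $a(w)\in[A-1]$ and signs $\sigma_{s,y}(w)$, for $s\in[R]$ and $y\in[v]$, with two properties.

1. For uniform $w$, the arm is uniform. Given the arm, any $k^2$ of the signs are independent and uniform.
2. For all $w\ne w'$, at least $Rv/8$ pairs $(s,y)$ have $\sigma_{s,y}(w)=1$ and $\sigma_{s,y}(w')=-1$.

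**Lemma 5.3.** Consider finitely valued, $k$-wise independent variables, each equal to $\bot$ with probability $1-\eta$. An adaptive procedure reads at most $T_0$ of them. Replacing them by fully independent variables with the same marginals changes the law of its output by at most $(2T_0\eta)^k\le2^{-k}$ in total variation.

These lemmas are proved in Appendix F.

**Hidden parameter.** A task is specified by an independent pair $(w,\chi)$, where $w$ is uniform. The vector $\chi$ has one entry for each room $s\in[R]$ and sensor $a\in[A]$. Each entry is $\bot$ with probability $1-\eta$, and is otherwise a pair $(q_0,q_1)\sim F_0\times F_1$. We call the second event a *malfunction*.

The entries of $\chi$ are only required to be $k$-wise independent. This imposes at most $\big(RA(1+(v+1)^{2k})\big)^k$ linear constraints, which the product law satisfies. By Carathéodory's theorem, some law with at most $e^{k^3/4}$ atoms also satisfies them, and we use that law. The hidden parameter then takes at most $e^{k^3}$ values.

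**Worlds.** A vector $\Psi\in[A]^R$ marks one sensor in each room as live. In the world $P_\Psi$, sensor $(s,a)$ has the following law.

| | $\chi_{s,a}=\bot$ | $\chi_{s,a}=(q_0,q_1)$ |
|---|---|---|
| live | $q^{\sigma_s(w)}$ | $q_1$ |
| dead | $q^\circ$ | $q_0$ |

**Episodes.** The horizon is $2$. At the first step the agent either pulls one of $A-1$ arms or *looks*. Pulling an arm pays $1$ if the arm is $a(w)$ and $0$ otherwise, and leads to a sink. Looking pays nothing. It leads to a uniform room with probability $1/u$, and to the sink otherwise. In a room, the action selects a sensor, which is read once and pays nothing.

In case (a), the reading is delivered as the next state and the feedback is binary. This uses $R+v+3\le S$ states. In case (b), the reading is the feedback symbol and the next state is the sink. The dynamics are then shared, and there are $R+2\le T^*$ states.

### 5.2 Analysis

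**Theorem 5.4.** In either case of Section 5.1, the worlds $P_\Psi$ have $H=2$ and $D=k^3$, and at most $T^*$ states and actions. The uniform hyperprior on them has $W\le T^*\ln T^*$. Every one of these worlds has $J_n(P_\Psi)\ge0.9$. However, if
$$T\le T^*/k^{11}\qquad\text{and}\qquad N\le2^k/80,$$
then every lifelong agent has lifetime return at most $0.1$ in one of them.

*Proof.* **The oracle.** For $4u\ell(k^3+3)<n$ episodes, the oracle looks and reads the live sensor. When it sees signal $y$ in room $s$, it discards every $w'$ with $\sigma_{s,y}(w')=-1$.

First consider this process with malfunctions switched off. The true $w$ is never discarded. By Lemma 5.2, each episode discards a given $w'\neq w$ with probability at least
$$\frac1{uR}\cdot\frac{Rv}8\cdot\frac2{\ell v}=\frac1{4u\ell}.$$
So some wrong value survives with probability at most $2^{k^3}e^{-k^3-3}<1/20$. By (2), the real process meets a malfunction with probability at most $1/20$. The oracle therefore pulls $a(w)$ in episode $n$ with probability at least $0.9$.

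**A null distribution.** Define a task distribution $P_0$ in which the rewarding arm is uniform and each sensor independently draws its law from $(1-\eta)\delta_{q^\circ}+\eta F_0$. Here the sensors carry no information about the arm. Any strategy finds the arm within $T$ episodes with probability at most $T/(A-1)\le1/20$.

We claim that for every fixed $T$-episode strategy and uniform $\Psi$,
$$\mathbb E_\Psi\,\mathrm{TV}(\mathbb L_{P_\Psi},\mathbb L_{P_0})\le4\cdot2^{-k}.\tag{3}$$

Fix $\Psi$. Halt the strategy just before a reading that would exceed any of the following limits:

- $T_0$ readings in total;
- $k$ readings in one room;
- $k$ distinct live sensors read.

We transform $P_\Psi$ into $P_0$ in three steps and follow the law of the halted transcript.

1. Make the entries of $\chi$ fully independent. Given all other randomness, the transcript is produced by reading at most $T_0$ entries. By Lemma 5.3, its law moves by at most $2^{-k}$.
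2. Make the signs fully independent, and independent of the arm. Given $\chi$ and the arm, each live reading contributes a factor that is affine in the signs. The probability of a transcript is thus a polynomial of degree at most $k^2$ in the signs. By Lemma 5.2, the law does not change.
3. The sensors now have independent laws. The probability of a transcript contains one factor for each sensor, and that factor is a polynomial of degree at most $k$ in the sensor's law. By Lemma 5.1, replacing each live sensor by a dead one changes nothing. The result is $P_0$.

It follows that $\mathrm{TV}(\mathbb L_{P_\Psi},\mathbb L_{P_0})$ is at most $2^{-k}$ plus the probability of halting under $P_0$. We bound the three causes of halting in turn.

The number of readings is dominated by a $\mathrm{Binomial}(T,1/u)$ variable. By (2), it exceeds $T_0$ with probability at most $(e/6)^{T_0}\le2^{-k}$.

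The rooms of successive readings are independent and uniform. Among the first $T_0$ of them, some room occurs more than $k$ times with probability at most
$$R\,(T_0/R)^{k+1}=T_0\,4^{-k}\le2^{-k}.$$

Under $P_0$, the unhalted transcript is independent of $\Psi$ and involves at most $T$ sensors. Any $k+1$ given sensors are all live with probability at most $A^{-(k+1)}$. On average over $\Psi$, the third cause therefore has probability at most $(T/A)^{k+1}\le2^{-k}$. This proves (3).

**The lifetime.** Fix the agent's internal randomness. Couple its lifetime under $P_\Psi$ with its lifetime under $P_0$, one task at a time. The probability that they ever differ is at most the sum of the expected one-task distances, with the past drawn under $P_0$. That past is independent of $\Psi$, so (3) applies to every term.

On average over $\Psi$, the two lifetimes are thus within $4N2^{-k}\le1/20$ in total variation. The lifetime return, averaged over $\Psi$, is at most $1/20+1/20$. ∎

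To compare the two theorems, take $k=\lceil\ln^2(2T^*)\rceil$ with $T^*$ large, subject to the size conditions of Section 5.1. Then $D$ is polylogarithmic. Tasks of length $T^*\cdot\mathrm{polylog}(T^*)$ allow a return of $0.8$ with polynomially many tasks. Tasks of length $T^*/\mathrm{polylog}(T^*)$ need $(T^*)^{\Omega(\log T^*)}$ tasks to exceed $0.1$. The lower bound applies in particular to exact hierarchical Bayesian inference combined with any exploration rule.

## 6 Conclusion and Discussion

We studied when a lifelong agent can learn to explore as well as an oracle that knows the task distribution and has $n$ episodes. For realizable families of finite MDPs, the worst-case task length is $Sn$ in general and $bn^2$ under shared dynamics. These thresholds hold up to factors polynomial in $D$, $H$ and $1/\epsilon$, in the parameter ranges of Section 5.1. Above them, a hierarchical posterior with probing needs only polynomially many tasks. Below them, a small hidden parameter and a correct model class do not guarantee forward transfer.

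Several questions remain open. We have not determined the exact powers of $D$, $H$ and $1/\epsilon$. The lower bounds use many actions, and the one for shared dynamics also uses many states, so the threshold may be smaller when these are restricted. Algorithm 1 uses exact posterior expectations, and our analysis does not cover the variational approximation of [1]. Finally, our guarantees concern forward transfer only. Early tasks are explored with a poor world model, and we do not know how much later experience can help them.

## A Facts about Hellinger distance

We use the following standard properties. The function $\mathsf h$ is jointly convex, is subadditive on products, and does not increase under marginalization. Its square root is a metric, and $\mathsf h\le\mathrm{TV}\le\sqrt{2\mathsf h}$. We write $\alpha(F)$ for the mean of $F$ under $\alpha$.

**(H1)** If $0\le F\le1$, then $\alpha(F)\le2\beta(F)+4\mathsf h(\alpha,\beta)$.

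This follows from the pointwise inequality $\alpha\le2\beta+2(\sqrt\alpha-\sqrt\beta)^2$.

**(H2)** For laws $\alpha,\beta$ of a pair $(U,V)$,
$$\mathbb E_{U\sim\alpha}\,\mathsf h(\alpha_{V|U},\beta_{V|U})\le4\mathsf h(\alpha,\beta),\qquad \mathbb E_{U\sim\alpha}\,\mathrm{TV}(\alpha_{V|U},\beta_{V|U})\le2\,\mathrm{TV}(\alpha,\beta).$$

Each left side is the distance from $\alpha$ to the law $\alpha_U\beta_{V|U}$. Apply the triangle inequality through $\beta$.

**(H3)** Let $\alpha,\beta$ be laws of a finite sequence, and let $\alpha_j,\beta_j$ be the conditional laws of term $j$ given the earlier terms. Then
$$\mathsf h(\alpha,\beta)\le8\,\mathbb E_\alpha\sum_j\mathsf h(\alpha_j,\beta_j).$$

This inequality is known [26, 27], and we include a short proof. Work under $\alpha$, and let $Z_j$ be the square root of the likelihood ratio $\beta/\alpha$ of the first $j$ terms. Write $Z=Z_{j-1}$, $Z_j=Z\rho$ and $\mathsf h_j=\mathsf h(\alpha_j,\beta_j)$, where $\rho=\sqrt{\beta_j/\alpha_j}$. Given the past, $\mathbb E(1-\rho)=\mathsf h_j$ and $\mathbb E(1-\rho)^2\le2\mathsf h_j$. Moreover,
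$$\frac1{1+Z\rho}-\frac1{1+Z}=\frac{Z(1-\rho)}{(1+Z)^2}+\frac{Z^2(1-\rho)^2}{(1+Z)^2(1+Z\rho)} .$$
The conditional mean of this increment is at most $\mathsf h_j(Z+2Z^2)/(1+Z)^2\le2\mathsf h_j$. The final value $Z_{\rm end}$ has mean $1-\mathsf h(\alpha,\beta)$, and $1/(1+Z)\ge\frac12+\frac{1-Z}4$ for all $Z\ge0$. Hence
$$\frac12+\frac{\mathsf h(\alpha,\beta)}4\le\mathbb E\frac1{1+Z_{\rm end}}\le\frac12+2\,\mathbb E\sum_j\mathsf h_j .\qquad∎$$

## B Proof for Lemma 4.2

**Disagreement is bounded by information.** Fix $z$ and $\pi$. Let $\bar{\mathbb P}^\pi$ be the law of an episode in $\bar p_z$, and let $\mathbb P_z^\pi=\mathbb E_{\nu_z}\mathbb P_\omega^\pi$ be the predictive law. For a fixed $\omega$, define
$$g_\omega(x)=\mathbb E_{\omega'\sim\nu_z}\mathsf h(p_\omega(x),p_{\omega'}(x)),\qquad I_\omega=\mathbb E_{\omega'\sim\nu_z}\mathsf h(\mathbb P^\pi_\omega,\mathbb P^\pi_{\omega'}).$$
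Let $x_j$ be the cell visited at step $j$. By (H2), the mean of $g_\omega(x_j)$ under $\mathbb P_\omega^\pi$ is at most $4I_\omega$. Convexity gives $\mathsf h(p_\omega(x),\bar p_z(x))\le g_\omega(x)$, so (H3) gives $\mathsf h(\mathbb P^\pi_\omega,\bar{\mathbb P}^\pi)\le32HI_\omega$.

By (H1), the mean of $g_\omega(x_j)$ under $\bar{\mathbb P}^\pi$ is at most $8I_\omega+128HI_\omega\le136HI_\omega$. Sum over $j$, average over $\omega$, and use the triangle inequality through $\mathbb P_z^\pi$:
$$G_z(\pi)\le136H^2\,\mathbb E_{\nu_z}I_\omega\le544H^2\,\mathbb E_{\nu_z}\mathsf h(\mathbb P_\omega^\pi,\mathbb P_z^\pi).\tag{4}$$

**The total information is small.** Put $a_t=\mathsf h(\mathbb P_\omega^{\pi_t},\mathbb P_{z_t}^{\pi_t})$ and
$$U=\sqrt{L_\mu(z_m)/L_\omega(z_m)}\ \exp\Big(\sum_{t<m}a_t\Big).$$
This is a product of $m$ factors, one per episode. Given $\omega$ and the past, each has mean $(1-a_t)e^{a_t}\le1$. Hence $\hat{\mathbb E}U\le1$.

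Under $P$, the event $L_\mu(z_m)<L_P(z_m)/2$ has probability at most $2\,\mathrm{TV}(\mathbb L_P,\mathbb L_\mu)$. The average of this bound over $P\sim Q_i$ is at most $4\zeta$. On this event we use $\sum_ta_t\le m$. Off it, $L_\mu\ge P(\omega)L_\omega/2$, and so
$$\sum_ta_t=\ln U+\tfrac12\ln\frac{L_\omega}{L_\mu}\le U+\tfrac12\ln\frac2{P(\omega)}.$$
Every world has entropy at most $D$. Therefore
$$\hat{\mathbb E}\sum_ta_t\le1+\tfrac12(D+\ln2)+4m\zeta\le2D+4m\zeta .$$
Since $\pi_t$ attains $G_{z_t}$ and $\tau$ is uniform, (4) proves the lemma. ∎

## C Proof for Lemma 4.3

Fix $z$, and let $\bar V$ be the optimal value of $\bar p_z$. Run any $n$-episode strategy in the MDP $\bar p_z$. Markov policies maximize additive rewards, so each episode has expected return at most $\bar V$ and an expected sum of $e_z$ at most $\kappa_z$.

Compare this run with a run of the same strategy in $\omega\sim\nu_z^*$. By (H3), the squared Hellinger distance between the transcripts, averaged over $\omega$, is at most $8n\kappa_z$. The average total variation distance is then at most $4\sqrt{n\kappa_z}$. Hence
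$$J_n(\nu^*_z)\le\bar V+4\sqrt{n\kappa_z}.$$
The same comparison for one episode of $\bar\pi$ gives $\mathbb E_{\nu_z^*}V_\omega^{\bar\pi}\ge\bar V-4\sqrt{\kappa_z}$. Since returns lie in $[0,1]$,
$$\mathbb E_{\nu_z^*}V_\omega^{\bar\pi}\ge J_n(\nu_z^*)-\min\{1,8\sqrt{n\kappa_z}\}.$$

Now average over $z$ in the true world. The functional $J_n$ is convex and $\nu_z^*$ averages to $P_\Omega$, so the first term averages to at least $J_n(P_\Omega)$. The minimum lies in $[0,1]$, so its true mean exceeds its mean under $\hat{\mathbb E}$ by at most $\zeta$. Jensen's inequality completes the proof. ∎

## D Proof for Lemma 4.4

We first show that a mixture with few components cannot hide its variability from a long probe.

**Lemma D.1.** Let $\bar q$ be a law on a finite set. Let $\alpha$ and $\beta$ be distributions over laws on that set, where $\alpha$ has at most $e^D$ atoms. Let $\xi=\mathrm{TV}(\mathbb E_\alpha q^{\otimes m},\mathbb E_\beta q^{\otimes m})$. Then
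$$\mathbb E_\alpha\,\mathsf h(q,\bar q)\le11\,\mathbb E_\beta\,\mathsf h(q,\bar q)+16D/m+2\xi .$$

*Proof.* For each atom $q$ of $\alpha$, define
$$\psi_q=\frac{q-\bar q}{q+\bar q}\in[-1,1],\qquad \Delta_q=\sum\frac{(q-\bar q)^2}{q+\bar q},$$
with $0/0=0$. Then $q(\psi_q)-\bar q(\psi_q)=\Delta_q\ge2\mathsf h(q,\bar q)$ and $\bar q(\psi_q^2)\le\Delta_q$. For a sample $y_1,\dots,y_m$, put
$$Y_q=\frac1m\sum_t\psi_q(y_t)-\bar q(\psi_q)-\frac{\Delta_q}2,\qquad F=\max\{0,\max_qY_q\}\in[0,2].$$
If the sample is drawn from an atom $q$, then $\mathbb EF\ge\Delta_q/2\ge\mathsf h(q,\bar q)$.

Suppose instead that it is drawn from an arbitrary law $q'$, and put $\delta=\mathsf h(q',\bar q)$. By (H1), $q'(\psi_q^2)\le2\Delta_q+4\delta$. Write
$$q'-\bar q=(\sqrt{q'}-\sqrt{\bar q})^2+2\sqrt{\bar q}\,(\sqrt{q'}-\sqrt{\bar q}).$$
Cauchy–Schwarz then gives
$$q'(\psi_q)-\bar q(\psi_q)\le2\delta+2\sqrt{2\delta\Delta_q}\le10\delta+\Delta_q/4 .$$
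Since $e^c\le1+c+c^2$ for $|c|\le1$,
$$\ln\mathbb Ee^{mY_q/8}\le\frac m8\Big(10\delta+\frac{\Delta_q}4+\frac{2\Delta_q+4\delta}8-\frac{\Delta_q}2\Big)\le\frac{11m\delta}8 .$$
Thus $\mathbb Ee^{mF/8}\le(1+e^D)e^{11m\delta/8}$, and Jensen's inequality gives $\mathbb EF\le11\delta+16D/m$. Finally, the means of $F$ under the two mixtures differ by at most $2\xi$. ∎

Fix $z$ and $x$. Apply Lemma D.1 with $\bar q=\bar{\mathbb P}^{\pi_x}$. Take $\alpha$ and $\beta$ to be the laws of $\mathbb P_\omega^{\pi_x}$ under $\nu_z^*$ and $\nu_z^P$, respectively.

Average over $P$ given $z$, which turns $\nu_z^P$ into $\nu_z$. By (H3) and convexity, $\mathbb E_{\nu_z}\mathsf h(\mathbb P_\omega^{\pi_x},\bar{\mathbb P}^{\pi_x})\le8G_z$. Together with (H2), this gives
$$\bar d_z^{\pi_x}(x)\,e_z(x)\le4\,\mathbb E_{\nu_z^*}\mathsf h(\mathbb P_\omega^{\pi_x},\bar{\mathbb P}^{\pi_x})\le352\,G_z+64D/m+8\bar\xi_x .$$
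Any policy $\pi$ can visit at most $HS$ cells, and $\bar d_z^\pi(x)\le\bar d_z^{\pi_x}(x)$ for each of them. Summing over these cells proves Lemma 4.4. ∎

## E Proof for Lemma 4.5

Fix $z$. Cells with $\bar d_z^{\pi_x}(x)<2\theta$ contribute at most $2X\theta$ to $\kappa_z$. For every other cell we prove
$$e_z(x)\le8\Lambda\,g_z(x)+\frac{\epsilon^2}{Hn}+\frac{10H\Lambda}{\theta^2}\,\bar\xi_x .\tag{5}$$
Multiplying (5) by $\bar d_z^\pi(x)$ and summing then proves the lemma. Since $e_z(x)\le1$ and $\Lambda\ge1$, we may assume that $2H\bar\xi_x\le\theta$.

**The probe reaches its cell.** Write $K_*$ for $K_{P_\Omega}$. Let $d_P(\cdot)$ and $d_*(\cdot)$ be the visit probabilities of $\pi_x$ under $K_P$ and $K_*$. They do not depend on the task, because $\pi_x$ is Markov. Applying (H2) to step $j$ of one probe episode gives
$$\sum_{x'\text{ at step }j}d_*(x')\,\mathrm{TV}\big(K_*(x'),K_P(x')\big)\le2\xi_x .\tag{6}$$
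The state kernel of $\bar p_z$ is $\hat{\mathbb E}[K_P\mid z]$. By convexity, (6) and a step-by-step coupling,
$$|d_*(x)-\bar d_z^{\pi_x}(x)|\le2H\bar\xi_x .$$
Hence $d_*(x)\ge\theta$, and (6) gives
$$\hat{\mathbb E}\big[\mathrm{TV}(K_*(x),K_P(x))\mid z\big]\le2\bar\xi_x/\theta .\tag{7}$$

**Two visits measure the variance.** All feedback laws below are taken at the cell $x$. Put $\bar f=\mathbb E_{\nu_z}f_\omega$ and $v_P=\mathbb E_{\nu_z^P}\|f_\omega-\bar f\|_2^2\le2$, and write $v_*$ for $v_{P_\Omega}$. Since $\|f-f'\|_2^2\le8\mathsf h(f,f')$,
$$\bar v:=\hat{\mathbb E}[v_P\mid z]=\tfrac12\,\mathbb E_{\omega,\omega'\sim\nu_z}\|f_\omega-f_{\omega'}\|_2^2\le4g_z(x).$$

Define a statistic of the first two probe episodes as follows. If both visit $x$, with feedback $o$ and $o'$, it equals $\langle\mathbf 1_o-\bar f,\mathbf 1_{o'}-\bar f\rangle$. Otherwise it is zero. It lies in $[-2,2]$, and its mean under $\nu_z^P$ is $d_P(x)^2v_P$. Also $|d_P(x)-d_*(x)|\le\xi_x$. Therefore
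$$d_*(x)^2v_*\le d_P(x)^2v_P+4\xi_x\le d_*(x)^2v_P+8\xi_x .$$
Averaging over $P$ gives $v_*\le\bar v+8\bar\xi_x/\theta^2$.

**From variance to Hellinger distance.** For $c,c'\ge0$, the quantity $(\sqrt c-\sqrt{c'})^2$ is at most $\Lambda(c-c')^2$ if $\max\{c,c'\}\ge1/\Lambda$, and at most $1/\Lambda$ otherwise. If $\Lambda=1/p_0$, the second case cannot occur when $c$ is a true feedback probability. If $\Lambda=bHn/\epsilon^2$, then $b/\Lambda=\epsilon^2/(Hn)$. So for every task $\omega$ of $P_\Omega$ and every law $f'$,
$$\mathsf h(f_\omega,f')\le\Lambda\|f_\omega-f'\|_2^2+\frac{\epsilon^2}{Hn}.$$

Draw $\omega\sim\nu_z^*$. Independently, draw $(P,\omega')$ from the agent's belief given $z$. Then $\mathbb E\|f_\omega-f_{\omega'}\|_2^2=v_*+\bar v$. By convexity, subadditivity on products, and (7),
$$e_z(x)\le\mathbb E\,\mathsf h(f_\omega,f_{\omega'})+\mathbb E\,\mathsf h\big(K_*(x),K_P(x)\big)\le\Lambda\Big(8g_z(x)+\frac{8\bar\xi_x}{\theta^2}\Big)+\frac{\epsilon^2}{Hn}+\frac{2\bar\xi_x}\theta .$$
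This implies (5). ∎

## F Proofs for Lemmas 5.1–5.3

**Lemma 5.1.** Let $\phi$ be a polynomial of degree at most $k$, and let $\|\phi\|$ be its maximum modulus on $\Sigma$. Define
$$\mathcal L(\phi)=\mathbb E\,\phi(q^\sigma)-\phi(q^\circ).$$
Pass from $q^\circ$ to $q^\sigma$ one coordinate at a time. The other coordinates always sum to at most $2/\ell\le1/2$. So in the coordinate being changed, $\phi$ is bounded by $\|\phi\|$ on $[0,1/2]$.

Markov's inequality for polynomials states that a polynomial of degree at most $k$, bounded by $B$ on an interval of length $l$, has derivative bounded by $2k^2B/l$ there. Applying it twice bounds the second derivative by $16k^4\|\phi\|$. The coordinate moves by $\pm1/(\ell v)$ with equal probability, so the first-order term has mean zero. Summing over the $v$ coordinates gives
$$|\mathcal L(\phi)|\le v\cdot\frac{16k^4\|\phi\|}{2(\ell v)^2}=\eta\|\phi\| .$$

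By the Hahn–Banach and Riesz theorems, $(1-\eta)\mathcal L$ is integration against a signed measure on $\Sigma$ of norm at most $\eta$. Its total mass is zero because $\mathcal L(1)=0$. After adding a common point mass to its positive and negative parts, we can write it as $\eta(F_0-F_1)$ for probability measures $F_0$ and $F_1$. This is the required identity.

There are at most $(v+1)^k$ monomials of degree at most $k$, including the constant. By Carathéodory's theorem, each of $F_0$ and $F_1$ can be replaced by a measure with at most that many atoms and the same moments. ∎

**Lemma 5.2.** Let $a(w)$ be given by the first $\log_2(A-1)$ bits of $w$. Let $\sigma_{s,y}(w)=(-1)^{\lambda_{s,y}(w)}$, where the $\lambda_{s,y}$ are independent uniform affine functions over $\mathbb F_2$.

Restrict the linear parts of these functions to the remaining bits. Property 1 holds unless some nonempty set of at most $k^2$ restrictions sums to zero. This has probability at most $(Rv+1)^{k^2}(A-1)2^{-k^3}<1/2$.

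For $w\ne w'$, each pair $(s,y)$ independently has the pattern in property 2 with probability $1/4$. By Hoeffding's inequality, property 2 fails with probability at most $4^{k^3}e^{-Rv/32}$. This is less than $1/2$ because $R\ge320k^3$. Some choice of the functions therefore has both properties. ∎

**Lemma 5.3.** Fix the randomness of the procedure, so that it becomes a decision tree that reads each variable at most once. Put $c=T_0\eta$.

Consider a leaf with $r<k$ answers other than $\bot$. Let $E$ be the event that those $r$ variables take their stated values. The leaf is reached exactly when $E$ holds and at most $T_0$ other specified variables all equal $\bot$.

By the Bonferroni inequalities, the probability of the leaf lies between its inclusion–exclusion sums of orders $k-r-1$ and $k-r$. Each term of these sums involves at most $k$ variables, so the sums are the same under both laws. The two probabilities of the leaf thus differ by at most $\Pr(E)\,c^{k-r}/(k-r)!$.

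A leaf is determined by the positions and values of its answers other than $\bot$. So the sum of $\Pr(E)$ over leaves with $r$ such answers is at most $c^r/r!$. The same count, applied to the first $k$ such answers, shows that the remaining leaves have total probability at most $c^k/k!$ under either law. The total variation distance is therefore at most
$$\sum_{r=0}^k\frac{c^k}{r!\,(k-r)!}=\frac{(2c)^k}{k!}\le(2T_0\eta)^k .\qquad∎$$
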